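# Optimal recovery of the impulse response of bilinear systems from pulses of bounded amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the impulse response of an unknown bilinear system can be obtained from finite pulses. We allow $r$ pulse shapes of unit area and amplitude at most $1/\varepsilon$, and record the noise-free output after the pulses have ended. There are three results. First, for $k\ge 2r$, every method for recovering the impulse response of the $k$-th Volterra subsystem has a worst-case error of at least a constant times $\varepsilon^{\max(r,\,5r-k)}$ on the normalized systems of any sufficiently large dimension. Second, a fixed linear combination of $r$ subsystem responses attains this rate, and for $k<2r$ it can attain any prescribed power of $\varepsilon$. Finally, we consider one pulse compressed to width $h$ and a known, non-scalar, real or skew-Hermitian bilinear matrix. The error in the state transition cannot be $o(h^2)$ for all drift matrices, and we characterize when it can be $O(h^2)$. The argument also proves a conjecture of Pasini, Fischer, Karbach and Uhrig on $\pi/2$ pulses.

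**Key words.** bilinear systems, Volterra series, impulse response, pulse shaping, order barriers, optimal recovery

**AMS subject classifications.** 93C10, 93B30, 41A25, 81Q93

## 1. Introduction

Bilinear systems describe processes in which the input modulates the dynamics, such as a catalyzed reaction or a spin in a control field. Their input-output behavior is given by a Volterra series [11], whose kernels can be probed with impulses [12] or with other test signals [2]. For ideal impulses, the values of the kernels at coinciding time arguments carry factorial weights [3, 5].

Consider the single-input single-output (SISO) system

$$
\dot x(t)=Ax(t)+Nx(t)u(t)+bu(t),\qquad y(t)=c^{\mathsf T}x(t),\tag{1.1}
$$

with $A,N\in\mathbb R^{n\times n}$ and $b,c\in\mathbb R^n$, at rest before the input acts. Cruz Varona and Gebhart [5] applied a rectangular nascent delta function to (1.1) and obtained, in the limit of zero width, the impulse response

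$$
g(t)=\sum_{k=1}^\infty g_k(t),\qquad g_k(t)=\frac1{k!}\,c^{\mathsf T}e^{At}N^{k-1}b .\tag{1.2}
$$

Here $g_k$ belongs to the $k$-th Volterra subsystem. They also report that, for scalar systems, the limit is approached in the same manner as in the linear case.

For linear systems, however, the rectangular pulse is a poor choice. A pulse of amplitude at most $1/\varepsilon$ with sufficiently many vanishing moments reproduces the impulse response up to any prescribed power of $\varepsilon$. We ask how much of this freedom remains for the subsystems of (1.1), if several pulse shapes may be used and the outputs may be processed in any way.

Our main result (Theorem 4.3) is that, with $r$ shapes and outputs recorded after the pulses, the best worst-case order in $\varepsilon$ for recovering $g_k$ is

$$
\boxed{\;p(k,r)=\begin{cases}\infty, & k<2r,\\ 5r-k, & 2r\le k\le 4r,\\ r, & k\ge 4r.\end{cases}\;}\tag{1.3}
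$$

The worst case is taken over normalized systems of a fixed, sufficiently large dimension, and $\infty$ means that every finite order can be attained. For one pulse, the orders of the successive subsystems are $\infty,3,2,1,1,\dots$. Richardson extrapolation [10] of rectangular pulses gives order $r$. It is therefore optimal for $g$, but not for $g_k$ with $k<4r$.

The closest earlier results known to us concern spin control. Pasini, Fischer, Karbach and Uhrig [7] shaped pulses so that they imitate an instantaneous rotation of a spin coupled to a bath. They removed the error term linear in the pulse duration and proved that the quadratic term cannot be removed as well for $\pi$ pulses. They conjectured the same for $\pi/2$ pulses. Pasini and Uhrig [9] extended the result for $\pi$ pulses to varying rotation axes and left the $\pi/2$ case open. We prove the obstruction for every angle that is not a multiple of $2\pi$, also for varying axes. Higher orders are possible for different targets, such as decoupling from the bath [8] or simulating an effective Hamiltonian [6]. In systems theory, Sontag, Wang and Megretski [14] studied which families of pulses identify a generic bilinear system exactly, without considering rates.

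Section 2 formulates the recovery problem. The lower bound is derived in Section 3, and pulses attaining it are constructed in Section 4. Section 5 treats a known matrix $N$ and the spin problem, and Section 6 concludes.

## 2. Background on pulse responses

### 2.1. Output of the $k$-th subsystem

All inputs are bounded, measurable and compactly supported. Let $\Delta_k=\{s\in\mathbb R^k:s_1<\dots<s_k\}$. Once the input $v$ has ended, the output is $y(t;v)=\sum_k y_k(t;v)$, where [5, 11]

$$
y_k(t;v)=\int_{\Delta_k}\kappa_k(s_2-s_1,\dots,s_k-s_{k-1},t-s_k)\,v(s_1)\cdots v(s_k)\,ds ,\tag{2.1}
$$

$$
\kappa_k(\tau_1,\dots,\tau_k)=c^{\mathsf T}e^{A\tau_k}N\cdots Ne^{A\tau_1}b .
$$

In particular, $g_k(t)=\kappa_k(0,\dots,0,t)/k!$. The function $\mu\mapsto y(t;\mu v)$ is entire, and $y_k(t;v)$ is its coefficient of $\mu^k$. Varying the gain $\mu$ thus separates the subsystems, and we count only the number of shapes.

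### 2.2. The recovery problem

A *pulse* is an input with $\int u=1$. It may change sign. We write

$$
U(t)=\int_{-\infty}^t u(s)\,ds,\qquad V(t)=1-U(t),
$$

and denote the Heaviside function by $\sigma$. For $0<\varepsilon\le1$, let $\mathcal U_\varepsilon$ be the set of pulses supported in $[-1,1]$ with $|u|\le1/\varepsilon$. Let $\Sigma_n$ be the set of systems (1.1) of dimension at most $n$ with $\|A\|,\|N\|,\|b\|,\|c\|\le1$ in the spectral and Euclidean norms.

**Definition 2.1 (Recovery error).** A *method with $r$ shapes* consists of pulses $u_1,\dots,u_r\in\mathcal U_\varepsilon$ and an arbitrary map that produces an estimate $\hat g$ from the data

$$
y(t;\mu u_i),\qquad t\ge1,\quad |\mu|\le1,\quad i=1,\dots,r .
$$

The *recovery error* is

$$
\mathcal E_{k,r}(\varepsilon)=\inf_{\text{methods}}\ \sup_{\Sigma_n}\ \sup_{1\le t\le2}|\hat g(t)-g_k(t)| .
$$

This definition admits deconvolution, time shifts and nonlinear model fitting. As in [5], the output during the action of the pulse is not used.

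### 2.3. Polynomial Volterra functionals

Let $\mathcal F_{d,w}$ be the space of functionals

$$
F(v)=\int_{\Delta_d}f(s)\,v(s_1)\cdots v(s_d)\,ds ,
$$

where $f$ is a polynomial of degree at most $w$. The norm of a polynomial is the sum of the moduli of its coefficients, and $\|F\|=\|f\|$. The moments $m_j(v)=\int s^jv(s)\,ds$ are examples. The value of $F$ on an impulse at time $\tau$ is the limit over rectangular pulses,

$$
F(\delta_\tau)=f(\tau,\dots,\tau)/d!\,.
$$

Splitting $\Delta_d\times\Delta_{d'}$ according to the order of all variables shows that the pointwise product is a bilinear map $\mathcal F_{d,w}\times\mathcal F_{d',w'}\to\mathcal F_{d+d',w+w'}$. Passing to the limit, products are also respected on impulses.

Every $F\in\mathcal F_{k,w}$ has a bilinear realization. Let $X_j$ be the space of polynomials in $\tau_j,\dots,\tau_k$ of degree at most $w$. On $X_1\oplus\dots\oplus X_k$, define the system as follows.

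- $A$ acts on $X_j$ as $\partial/\partial\tau_j$.
- $N$ maps $X_j$ to $X_{j+1}$ by setting $\tau_j=0$, and vanishes on $X_k$.
- $c^{\mathsf T}$ evaluates the $X_k$-component at $\tau_k=0$.
- $b\in X_1$ is the polynomial $f(-\tau_1-\dots-\tau_k,\,-\tau_2-\dots-\tau_k,\,\dots,\,-\tau_k)$.

Since $e^{A\tau}$ shifts $\tau_j$ on $X_j$, the kernel $\kappa_k$ equals the polynomial $b$, and all other kernels vanish. In a suitably ordered monomial basis, $A$ and $N$ are both strictly lower triangular. A diagonal change of basis therefore makes their norms at most $1/2$. Moving a constant factor from $c$ to $b$ gives the following statement.

> **Lemma 2.2 (Realization).** For $F\in\mathcal F_{k,w}$ there is a system of dimension $\sum_{j=1}^k\binom{w+j}{j}$ with $\|A\|,\|N\|\le\frac12$, $\|c\|\le1$ and $\|b\|\le C(k,w)\|F\|$ such that $y(t;v)=F(v(\cdot+t))$ once $v$ has ended, and $g(t)=g_k(t)=F(\delta_{-t})$.

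## 3. Lower bounds for the recovery error

We first find, in each of the subsystems two to four, a quantity that vanishes for every impulse and is bounded away from zero for a pulse of bounded amplitude. Products of such quantities then treat several pulses at once.

### 3.1. Three obstructions

Let $u$ be a pulse with $|u|\le1/\varepsilon$, translated so that $m_1(u)=0$. We repeatedly write a difference $s''-s'>0$ as $\int\mathbf 1_{\{s'<t<s''\}}dt$ and apply Fubini's theorem. Moreover, for continuous $\psi\ge0$, the bound $1\ge\varepsilon|u|$ gives

$$
\int_{-\infty}^t\psi(U(s))\,ds\ \ge\ \varepsilon\left|\int_0^{U(t)}\psi(\xi)\,d\xi\right| .\tag{3.1}
$$

**Second subsystem.** Let $T\in\mathcal F_{2,3}$ have the polynomial $(s_2-s_1)s_1s_2$. The function $W(t)=\int_{-\infty}^t su(s)\,ds$ has compact support, and $\int_t^\infty su(s)\,ds=-W(t)$. Hence $T(u)=-\int W^2$.

Put $\theta=3\varepsilon/8$, and let $\rho(t)=t/\theta^2$ for $|t|\le\theta$ and $\rho(t)=1/t$ otherwise. The function $1-t\rho(t)$ is nonnegative and has integral $4\theta/3=\varepsilon/2$. Consequently,

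$$
\frac12\le\int t\rho(t)u(t)\,dt=-\int\rho'W\,dt,\qquad \int(\rho')^2dt=\frac{8}{3\theta^3}.
$$

The Cauchy–Schwarz inequality yields

$$
\boxed{\;-T(u)=\int W^2dt\ \ge\ \frac{3\theta^3}{32}\ \ge\ \frac{\varepsilon^3}{360}.\;}\tag{3.2}
$$

**Third subsystem.** Let $P\in\mathcal F_{2,1}$ and $R\in\mathcal F_{3,2}$ have the polynomials $s_2-s_1$ and $(s_2-s_1)(s_3-s_2)$. Then

$$
P(u)=\int UV\,dt,\qquad R(u)=\iint_{s<t}U(s)\big(U(t)-U(s)\big)V(t)\,ds\,dt .
$$

Write $\frac12P(u)^2$ as the integral of $U(s)V(s)U(t)V(t)$ over $s<t$, and use the identity $V(s)U(t)-U(t)+U(s)=U(s)V(t)$. Two applications of (3.1) then give

$$
\boxed{\;\tfrac12P(u)^2-R(u)=\iint_{s<t}U(s)^2V(t)^2\,ds\,dt\ \ge\ \frac\varepsilon3\int|U|^3V^2dt\ \ge\ \frac{\varepsilon^2}{180}.\;}\tag{3.3}
$$

Since $\varepsilon\le1$, at least one of $|R(u)|$ and $|P(u)|$ is at least $\varepsilon^2/360$.

**Fourth subsystem.** Let $Q\in\mathcal F_{4,1}$ have the polynomial $s_3-s_2$. By (3.1),

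$$
\boxed{\;Q(u)=\frac14\int U^2V^2dt\ \ge\ \frac{\varepsilon}{120}.\;}\tag{3.4}
$$

### 3.2. Separation of a pulse from the impulse

Fix $d\in\{2,3,4\}$. Choose $X=T$ for $d=2$ and $X=Q$ for $d=4$. For $d=3$, choose whichever of $R$ and $m_0P$ has the larger modulus at $u$. In each case,

$$
X\in\mathcal F_{d,3},\qquad X(\delta_\tau)=0\ \text{ for all }\tau,\qquad |X(u)|\ge\varepsilon^{5-d}/360 .
$$

The function $\pi(\tau)=X(u(\cdot-\tau))$ is a polynomial $\pi_0+\pi_1\tau+\pi_2\tau^2$ with $\pi_0=X(u)$. Set

$$
F=\frac{X-\pi_0m_0^d-\pi_1m_0^{d-1}m_1-\pi_2m_0^{d-2}m_1^2}{1+\|\pi\|}.
$$

Both $u(\cdot-\tau)$ and $\delta_\tau$ have $m_0=1$ and $m_1=\tau$. Thus $F(u(\cdot-\tau))=0$ and $F(\delta_\tau)=-\pi(\tau)/(1+\|\pi\|)$. The first property does not depend on the translation applied to $u$, so we have proved:

> **Lemma 3.1 (Separation).** Let $d\in\{2,3,4\}$ and $u\in\mathcal U_\varepsilon$. There is $F\in\mathcal F_{d,3}$, with norm bounded by an absolute constant, that vanishes on all translates of $u$, and for which $\tau\mapsto F(\delta_\tau)$ is a polynomial of degree at most two and norm at least $\varepsilon^{5-d}/361$.

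### 3.3. The $k$-th subsystem

Let $k\ge2r$ and $u_1,\dots,u_r\in\mathcal U_\varepsilon$. Choose $d_1,\dots,d_r\in\{2,3,4\}$ with sum $\min(k,4r)$. Then

$$
\sum_{i=1}^r(5-d_i)=5r-\min(k,4r)=p(k,r).
$$

Let $F_i$ be given by Lemma 3.1 for $d_i$ and $u_i$, and put

$$
F=m_0^{\,k-\min(k,4r)}F_1\cdots F_r\in\mathcal F_{k,3r}.
$$

Its norm is bounded in terms of $k$ and $r$, and it vanishes on all multiples of translates of every $u_i$.

For $r$ polynomials of degree at most two and norm one, the maximum modulus of their product on $[-2,-1]$ has a positive lower bound, by compactness. Hence $\max_{1\le t\le2}|F(\delta_{-t})|$ is at least a positive constant times $\varepsilon^{p(k,r)}$.

Realize $F$ by Lemma 2.2 and divide $b$ by a constant depending only on $k$ and $r$, so that $\|b\|\le1$. The resulting system produces zero data, and so does the system with $b$ replaced by $-b$. Their impulse responses have opposite signs, so any estimate misses one of them by at least $\max_{[1,2]}|g_k|$. This last step is standard in optimal recovery [16].

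> **Theorem 3.2 (Lower bound).** Let $k\ge2r$ and $n_0(k,r)=\sum_{j=1}^k\binom{3r+j}{j}$. There is $C_1=C_1(k,r)>0$ such that, for any $u_1,\dots,u_r\in\mathcal U_\varepsilon$, some system in $\Sigma_{n_0(k,r)}$ satisfies
> $$y(t;\mu u_i)=0\quad(t\ge1,\ \mu\in\mathbb R,\ 1\le i\le r),\qquad g=g_k,\qquad \max_{1\le t\le2}|g_k(t)|\ge C_1\varepsilon^{p(k,r)}.$$
> In particular, $\mathcal E_{k,r}(\varepsilon)\ge C_1\varepsilon^{p(k,r)}$ for $n\ge n_0(k,r)$.

**Remark 3.3 (Adaptive and nonnegative pulses).** Choosing each shape in response to earlier data does not help, since the theorem applies to the shapes chosen when all data vanish. If the pulses are nonnegative, then (3.1) gives $P(u_i)\ge\varepsilon/6$. Taking $d_i=2$ and $X=P$ for every $i$ raises the lower bound to a constant times $\varepsilon^r$ for all $k\ge2r$.

**Remark 3.4 (Stable systems).** Suppose also that $\int|u_i|\le L$, and put $\beta=\min\{1/(4L),1/(2k)\}$. The inputs $e^{\beta t}u_i(t)$ have area at least $1/2$, and after normalization they belong to $\mathcal U_{\varepsilon/3}$. Apply the construction to these pulses and replace $A$ by $A-j\beta I$ on $X_j$. This multiplies the integrand of (2.1) by $\prod_je^{-\beta(t-s_j)}$. The responses to the $u_i$ then vanish, and $g_k$ is multiplied by $e^{-k\beta t}$. The lower bound thus persists when all eigenvalues of $A$ have real part at most $-\beta$.

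## 4. Construction of optimal pulses

Richardson extrapolation varies the width of one shape. We instead vary the shape so that the logarithm of its series of iterated integrals moves along a line through that of the impulse.

### 4.1. Order conditions

For a pulse $\phi$ supported in $[-1,1]$ and $0<h\le1$, put $\phi^h(t)=h^{-1}\phi(t/h)$. For $\alpha\in\mathbb N_0^k$, let

$$
I_\alpha(\phi)=\int_{\Delta_k}s_1^{\alpha_1}\cdots s_k^{\alpha_k}\,\phi(s_1)\cdots\phi(s_k)\,ds .
$$

We call $k$ the *length* and $|\alpha|=\sum_j\alpha_j$ the *weight* of $\alpha$. Note that $I_{(0,\dots,0)}(\phi)=1/k!$.

The derivatives of the kernel in (2.1) with respect to $s$ are bounded for $s\in[-1,1]^k$ and $t\in[1,2]$, uniformly over $\Sigma_n$ and $n$. Taylor's formula at $s=0$ therefore shows that the conditions

$$
\sum_i\gamma_i=1,\qquad \sum_i\gamma_iI_\alpha(\phi_i)=0\quad\text{for }\alpha\in\mathbb N_0^k,\ 0<|\alpha|<p,\tag{4.1}
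$$

imply, with the same uniformity,

$$
\sum_i\gamma_i\,y_k(t;\phi_i^h)=g_k(t)+O(h^p).\tag{4.2}
$$

We collect the $I_\alpha$ in Chen's series [4]. Fix $k$ and an integer $q\ge4$. Consider the real algebra of noncommutative polynomials in letters $a_0,\dots,a_{q-1}$, with all words longer than $k$ set to zero. Let $\mathfrak g$ be the nilpotent Lie algebra generated by the letters. The solution of

$$
\dot S(t)=\phi(t)S(t)E(t),\qquad S(-1)=1,\qquad E(t)=\sum_{j=0}^{q-1}t^ja_j,\tag{4.3}
$$

stays in the group $\exp\mathfrak g$, on which $\log$ is a diffeomorphism onto $\mathfrak g$. Write $S[\phi]=S(1)$. The coefficient of $a_{\alpha_1}\cdots a_{\alpha_d}$ in $S[\phi]$ is $I_\alpha(\phi)$. The impulse corresponds to $\exp(a_0)$.

### 4.2. Pulses with prescribed integrals

We first solve equations of the form $\int_{-1}^1\Psi(t,U(t))\,dt=0$ by needle variations of the step function. Here $\Psi(t,\xi)\in\mathbb R^M$ equals $\Psi_-(t,\xi)$ for $t<0$ and $\Psi_+(t,\xi)$ for $t>0$. The functions $\Psi_\pm$ are smooth on $\mathbb R^2$, with $\Psi_-(t,0)=\Psi_+(t,1)=0$. Assume that

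$$
\ell^{\mathsf T}\Psi(t,\xi)\ge0\ \text{ for all }0<|t|<\tfrac12,\ \xi\in\mathbb R\qquad\Longrightarrow\qquad\ell=0 .\tag{4.4}
$$

Then the convex cone generated by these values of $\Psi$ is $\mathbb R^M$, and finitely many vectors $\Psi(t_i,\xi_i)$ already generate it. This property survives small perturbations, so the $t_i$ may be taken distinct. Writing $-\sum_i\Psi(t_i,\xi_i)$ as a nonnegative combination gives a relation $\sum_i\bar\theta_i\Psi(t_i,\xi_i)=0$ with all $\bar\theta_i>0$.

Near $\theta=0$, define

$$
\Lambda(\theta)=\sum_i\int_{t_i}^{t_i+\theta_i}\Psi(t,\xi_i)\,dt .
$$

This map is a submersion at $0$, and $\bar\theta$ is tangent to its zero set. Hence it has a zero $\theta^*$ with small positive entries at which it is still a submersion. We take $\theta^*$ so small that the intervals $[t_i,t_i+\theta_i^*]$ are disjoint and contained in $\{0<|t|<1/2\}$. Let $\Theta$ be a continuous right inverse of $\Lambda$ on a small closed ball $B$ around $0$, with $\Theta(0)=\theta^*$.

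For $\theta\in\Theta(B)$ we have $\Lambda(\theta)=\int\Psi(t,U_\theta)\,dt$, where $U_\theta$ equals $\xi_i$ on $[t_i,t_i+\theta_i]$ and $\sigma$ elsewhere. Let $\eta>0$ be small, and let $v$ be piecewise constant on $[\frac12,\frac34]$ with $|v|\le\eta$. We modify $U_\theta$ in two ways:

1. Each jump is replaced by a linear ramp of duration $\eta$.
2. We add the primitive of the function that equals $v(t)$ on $[\frac12,\frac34]$, equals $-v(t-\frac14)$ on $[\frac34,1]$, and vanishes elsewhere.

The result is the primitive of a piecewise constant pulse. The corresponding integral $\tilde\Lambda(\theta)$ is continuous in $\theta$ and differs from $\Lambda(\theta)$ by $O(\eta)$, uniformly in $\theta$ and $v$. For small $\eta$, the map $z\mapsto z-\tilde\Lambda(\Theta(z))$ sends $B$ into itself. Brouwer's theorem gives a fixed point, and thus a zero of $\tilde\Lambda$.

> **Lemma 4.1 (Prescribed integrals).** Under (4.4) there is $\eta>0$ such that every piecewise constant $v$ on $[\frac12,\frac34]$ with $|v|\le\eta$ extends to a piecewise constant pulse, supported in $[-1,1]$, with $\int_{-1}^1\Psi(t,U(t))\,dt=0$.

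We apply the lemma to the function $\Psi$ with components

$$
t^j(\xi-\sigma(t))\quad(0\le j\le q-2),\qquad \xi(1-\xi),\qquad t\xi(1-\xi),\qquad \xi^2(1-\xi).
$$

To verify (4.4), suppose that

$$
\pi(t)(\xi-\sigma(t))+(\ell_1+\ell_2t+\ell_3\xi)\,\xi(1-\xi)\ge0
$$

for a polynomial $\pi$. A nonnegative polynomial in $\xi$ cannot have degree three, so $\ell_3=0$. The expression has a minimum at $\xi=\sigma(t)$. Differentiating there gives $\pi(t)=-(\ell_1+\ell_2t)$ for $-\frac12<t<0$ and $\pi(t)=\ell_1+\ell_2t$ for $0<t<\frac12$. Both are polynomial identities, so all coefficients vanish.

Since $m_{j+1}=-(j+1)\int t^j(U-\sigma)\,dt$, the resulting pulses satisfy

$$
m_1=\dots=m_{q-1}=0,\qquad \int UV\,dt=\int tUV\,dt=\int U^2V\,dt=0 .\tag{4.5}
$$

These equations imply

$$
I_\alpha(\phi)=0\qquad\text{for all }\alpha\text{ of length }d\text{ with }|\alpha|\ge1,\ d+|\alpha|\le4 .\tag{4.6}
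$$

For $d=1$ this is immediate. For $d=2$ and $d=3$, symmetric polynomials give combinations of products of moments. The remaining polynomials needed to span are $s_2-s_1$ and $s_2^2-s_1^2$ for $d=2$, and $s_2-s_1$ and $s_3-s_2$ for $d=3$. They give, respectively,

$$
\int UV,\qquad 2\int tUV,\qquad \frac12\int UV^2=\frac12\int(UV-U^2V),\qquad \frac12\int U^2V .
$$

### 4.3. Inputs of full rank

The free piece $v$ in Lemma 4.1 will make $\phi\mapsto S[\phi]$ a submersion. The existence of such nonsingular controls is a known principle [13], and we give a direct argument for (4.3).

Fix $\eta>0$. Consider piecewise constant inputs bounded by $\eta$ on intervals $[\frac12,t_1]$ with $t_1<\frac34$, and solve the differential equation in (4.3) from $S(\frac12)=1$. Choose the input and $t_1$ so that

$$
\mathcal L=\operatorname{span}\{S(t)E(t)S(t)^{-1}:\tfrac12\le t\le t_1\}\subseteq\mathfrak g
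$$

has maximal dimension. Then no continuation of the input within this class enlarges $\mathcal L$.

Let $\mathcal M$ be the space of $\mathfrak g$-valued polynomials $Y(t)$ such that $S(t_2)Y(t_2)S(t_2)^{-1}\in\mathcal L$ at the end time $t_2\in[t_1,\frac34)$ of every such continuation. We have $E\in\mathcal M$. Given $Y\in\mathcal M$, continue beyond $t_2$ with a constant $\nu\in\{0,\eta\}$ and differentiate from the right. This gives

$$
S\,\big(Y'+\nu[E,Y]\big)\,S^{-1}\in\mathcal L\qquad\text{at }t_2 .
$$

Thus $\mathcal M$ is invariant under $\partial_t$ and $\operatorname{ad}_E$, and hence under every $\operatorname{ad}_{E^{(j+1)}}=[\partial_t,\operatorname{ad}_{E^{(j)}}]$. It therefore contains all right-nested brackets of derivatives of $E$. At $t_1$ these brackets span $\mathfrak g$, because $E(t_1),\dots,E^{(q-1)}(t_1)$ span the letters. It follows that $\mathcal L=\mathfrak g$.

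Extend this input by zero up to $t=\frac34$, and use it as $v$ in Lemma 4.1. For the resulting pulse $\phi$, the elements $S(t)E(t)S(t)^{-1}$ still span $\mathfrak g$, since the change of initial value only conjugates them. The derivative of $S[\cdot]$ at $\phi$ in a direction $\chi$ is

$$
\left(\int_{-1}^1\chi(t)\,S(t)E(t)S(t)^{-1}dt\right)S[\phi].
$$

A linear form annihilating these integrals for all piecewise constant $\chi$ annihilates the continuous function $SES^{-1}$, and so vanishes on $\mathfrak g$. Finitely many such directions therefore span the tangent space, and the inverse function theorem applies.

> **Lemma 4.2 (Base pulse).** There is a piecewise constant pulse $\phi$, supported in $[-1,1]$ and satisfying (4.5), such that every element of $\mathfrak g$ near $\log S[\phi]$ equals $\log S[\tilde\phi]$ for a piecewise constant input $\tilde\phi$ supported in $[-1,1]$.

### 4.4. Extrapolation along a line

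Put $Z=\log S[\phi]-a_0\in\mathfrak g$. The words of length $d$ and weight $w$ with $w\ge1$ and $d+w\ge5$ span an ideal. By (4.6), $S[\phi]$ equals $\exp(a_0)$ modulo this ideal, so $Z$ belongs to it. The part of $\log S[\phi]$ of length one is $\sum_jm_ja_j=a_0$. Hence every word occurring in $Z$ satisfies

$$
d\ge2,\qquad w\ge1,\qquad d+w\ge5 .\tag{4.7}
$$

Choose distinct numbers $\lambda_1,\dots,\lambda_r$ close to $1$. By Lemma 4.2 there are inputs $\phi_i$ with

$$
S[\phi_i]=\exp(a_0+\lambda_iZ).
$$

They are pulses, because the coefficient of $a_0$ is one. The Lagrange weights $\gamma_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ satisfy $\sum_i\gamma_i=1$ and $\sum_i\gamma_i\lambda_i^j=0$ for $1\le j<r$. Therefore

$$
\sum_i\gamma_iS[\phi_i]-\exp(a_0)
$$

is a combination of products of $a_0$ and $Z$ with at least $r$ factors $Z$. By (4.7), each of its words satisfies

$$
d\ge2r,\qquad w\ge r,\qquad d+w\ge5r .
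$$

If $k<2r$, no word of length $k$ remains, and (4.1) holds with $p=q$. If $k\ge2r$, the remaining words of length $k$ have weight at least $\max(r,5r-k)$. Choosing $q\ge p(k,r)$ then gives (4.1) with $p=p(k,r)$.

Finally, take $h=\varepsilon\max_i\|\phi_i\|_\infty$. For small $\varepsilon$ the pulses $\phi_i^h$ belong to $\mathcal U_\varepsilon$. Combining (4.2) with Theorem 3.2 yields the main result.

> **Theorem 4.3 (Optimal order).** Let $k,r\ge1$.
>
> (i) If $k\ge2r$ and $n\ge n_0(k,r)$, there are $C_1,C_2>0$, depending only on $k$ and $r$, such that for all sufficiently small $\varepsilon$
> $$C_1\varepsilon^{\max(r,\,5r-k)}\le\mathcal E_{k,r}(\varepsilon)\le C_2\varepsilon^{\max(r,\,5r-k)}.$$
> (ii) If $k<2r$, then $\mathcal E_{k,r}(\varepsilon)=O(\varepsilon^q)$ for every $q$.
>
> The upper bounds hold uniformly in $n$. They are attained by (4.2), with piecewise constant shapes $\phi_i$ and weights $\gamma_i$ that depend on $k$, $r$ and, in (ii), on $q$, but not on $\varepsilon$ or on the system.

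The first values of the optimal order are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $r=1$ | ∞ | 3 | 2 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $r=2$ | ∞ | ∞ | ∞ | 6 | 5 | 4 | 3 | 2 | 2 | 2 | 2 | 2 |
| $r=3$ | ∞ | ∞ | ∞ | ∞ | ∞ | 9 | 8 | 7 | 6 | 5 | 4 | 3 |

Equivalently, the least number of shapes that gives integer order $q\ge1$ for $g_k$ in all dimensions is

$$
\min\big\{\,q,\ \lceil(k+q)/5\rceil,\ \lfloor k/2\rfloor+1\,\big\}.
$$

**Remark 4.4 (The full impulse response).** For $n\ge n_0(4r,r)$, the recovery error for $g$ has exactly the order $\varepsilon^r$. The lower bound is Theorem 3.2 with $k=4r$. For the upper bound, the rectangular pulse on $[0,h]$ has the response [5]

$$
c^{\mathsf T}e^{A(t-h)}\sum_{k\ge1}\frac{(hA+N)^{k-1}}{k!}\,b ,
$$

whose derivatives in $h$ are bounded uniformly over $\Sigma_n$. Extrapolating to $h=0$ from $h=\varepsilon,2\varepsilon,\dots,r\varepsilon$ gives order $r$.

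**MIMO case.** Consider several inputs and outputs, an impulse $\boldsymbol\mu\delta$ with a fixed vector $\boldsymbol\mu\ne0$, and vector pulses of area $\boldsymbol\mu$. The orders are unchanged. The upper bound uses the pulses $\boldsymbol\mu\phi_i^h$, with $N$ and $b$ replaced by $\sum_j\mu_jN_j$ and $\sum_j\mu_jb_j$. The lower bound uses a system that reacts only to one channel with $\mu_j\ne0$.

### 4.5. Plausibility check of the result

For $r=1$, both bounds can be seen explicitly. The system

$$
\dot x_1=u,\quad \dot x_2=x_1u,\quad \dot x_3=x_2,\quad \dot x_4=x_3u,\quad \dot x_5=x_4u,\qquad y=x_5
$$

has impulse response zero. After any pulse in $\mathcal U_\varepsilon$, its output is $Q(u)\ge\varepsilon/120$. The rectangular pulse of width $\varepsilon$ has $P=\varepsilon/6$, $R=\varepsilon^2/120$ and $Q=\varepsilon/120$, so it gives equality in (3.3) and (3.4).

Conversely, take the even pulse with the values

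$$
\tfrac7{12}+2z,\qquad -\tfrac1{12}-3z,\qquad z
$$

on $|t|<1$, $1<|t|<2$ and $2<|t|<3$, respectively, and zero elsewhere. It has $m_0=1$, $m_1=m_2=m_3=0$ and $P=(10-93z-288z^2)/54$. By symmetry, $\int tUV=0$ and $\int U^2V=P/2$. For

$$
z=\frac{3\sqrt{249}-31}{192}\approx0.0851
$$

it therefore satisfies (4.5) with $q=4$. After rescaling, it attains the optimal orders $3,2,1,1,\dots$ for $k=2,3,4,5,\dots$ simultaneously.

## 5. Systems with a known bilinear matrix

In many applications $N$ describes a known actuator, and only the drift $A$ is unknown. We now let the pulse depend on $N$. We set $b=0$ and compare state transitions, so the target is the initial condition term of the impulse response in [5].

There are two settings. Either $N$ is real and all real $A$ are *admissible*, or $N$ is skew-Hermitian and all skew-Hermitian $A$ are admissible. For a pulse $\phi$ supported in $[-1,1]$, let $\Phi_h$ be the transition matrix of $\dot x=(A+\phi^h(t)N)x$ from time $-1$ to time $1$. The impulse gives $e^Ae^Ne^A$.

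Put $A_\xi=e^{-\xi N}Ae^{\xi N}$, and let $U$ be the primitive of $\phi$. Removing the factor $e^{U(t/h)N}$ from the state and rescaling time gives

$$
\Phi_h=e^{(1-h)A}e^N\big(I+hM_1(U)+h^2M_2(U)+O(h^3)\big)e^{(1-h)A},\tag{5.1}
$$

$$
M_1(U)=\int_{-1}^1A_{U(t)}\,dt,\qquad M_2(U)=\iint_{-1<s<t<1}A_{U(t)}A_{U(s)}\,ds\,dt .
$$

The same expansion with $\sigma$ in place of $U$ represents $e^Ae^Ne^A$. If $N$ is a multiple of $I$, every pulse is exact, and we exclude this case.

### 5.1. Removal of the linear error term

Let $\mathcal T_N$ be the span of the functions $\xi\mapsto\ell(A_\xi)$, where $A$ is admissible and $\ell$ is a real linear form. This is a finite-dimensional space of analytic functions containing the constants. By (5.1), the error is $O(h^2)$ for all admissible $A$ exactly when

$$
\int_{-1}^1\big(f(U(t))-f(\sigma(t))\big)\,dt=0\qquad\text{for all }f\in\mathcal T_N .\tag{5.2}
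$$

Suppose that some nonzero $f\in\mathcal T_N$ is nonnegative on $\mathbb R$ and vanishes at $0$ and $1$. Then (5.2) fails, because $U$ passes continuously from $0$ to $1$.

Suppose that there is no such $f$. Take a basis $f_j$ of $\{f\in\mathcal T_N:f(0)=0\}$ and put $\Psi_j(t,\xi)=f_j(\xi)-f_j(\sigma(t))$. If $\ell^{\mathsf T}\Psi\ge0$, then $f=\sum_j\ell_jf_j$ has global minima at both $0$ and $1$, with value zero. Hence $\ell=0$, and Lemma 4.1 provides a solution of (5.2).

For skew-Hermitian $N$ with distinct eigenvalues $\mathrm i\lambda_j$, the space $\mathcal T_N$ is spanned by the functions $\cos((\lambda_j-\lambda_l)\xi)$ and $\sin((\lambda_j-\lambda_l)\xi)$. If there are at least three eigenvalues, some nontrivial sum $\sum_j\zeta_je^{\mathrm i\lambda_j\xi}$ vanishes at $0$ and $1$, and its squared modulus is an obstruction. If there are two, the nonnegative functions vanishing at $0$ are the nonnegative multiples of $1-\cos((\lambda_1-\lambda_2)\xi)$. This function vanishes at $1$ exactly when $e^N$ is a multiple of $I$.

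### 5.2. Persistence of the quadratic error term

There is an invariant plane on which $N$ is not scalar. In the real case it comes from a non-real eigenvalue, two distinct real eigenvalues, or a Jordan chain. In the skew-Hermitian case, take the complex span of two eigenvectors with different eigenvalues. We choose $A$ to preserve this plane and restrict to it.

Subtracting a multiple of $I$ from $N$ does not change $A_\xi$. We may therefore assume $0\ne N\in\mathfrak s$, where $\mathfrak s$ is $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{su}(2)$. On $\mathfrak s$, the operator $\operatorname{ad}_N$ has minimal polynomial $z^3-\omega z$ with $\omega=-4\det N\in\mathbb R$. It thus has a cyclic vector, which we take as $A$.

The functions $\ell(A_\xi)$ then form the whole three-dimensional solution space of $f'''=\omega f'$. This space is invariant under translation and contains the nonnegative function

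$$
f(\xi)=\frac{\cosh(\sqrt\omega\,\xi)-1}{\omega},
$$

read as $\xi^2/2$ when $\omega=0$.

Assume that the error is $o(h^2)$. Then $M_1$ and $M_2$ take the same values at $U$ and at $\sigma$. These two matrices determine the tensor

$$
\iint_{s<t}A_{U(s)}\otimes A_{U(t)}\,ds\,dt\in\mathfrak s\otimes\mathfrak s .
$$

Indeed, its symmetric part is $\frac12M_1\otimes M_1$. Its image under the Lie bracket is $M_1^2-2M_2$, and this determines the antisymmetric part because the bracket $\Lambda^2\mathfrak s\to\mathfrak s$ is bijective. Applying suitable linear forms to the two factors, we obtain

$$
\iint_{s<t}f(U(s))\,f(U(t)-1)\,ds\,dt=\iint_{s<t}f(\sigma(s))\,f(\sigma(t)-1)\,ds\,dt .\tag{5.3}
$$

The right integrand can be nonzero only for $s>0>t$, so the right side is zero. The left integrand is nonnegative. Since $f$ has isolated zeros and $U$ passes continuously from $0$ to $1$, there is a time interval on which both $f(U)$ and $f(U-1)$ are positive. The left side is therefore positive, a contradiction.

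> **Theorem 5.1 (Known bilinear matrix).** Let $N$ be real or skew-Hermitian and not a multiple of $I$.
>
> (i) A pulse with $\Phi_h=e^Ae^Ne^A+O(h^2)$ for all admissible $A$ exists if and only if $\mathcal T_N$ contains no nonzero, nonnegative function vanishing at $0$ and $1$. In the skew-Hermitian setting, this means that $N$ has exactly two distinct eigenvalues and $e^N$ is not a multiple of $I$.
>
> (ii) There is an admissible $A$ for which no pulse satisfies $\Phi_h=e^Ae^Ne^A+o(h^2)$.

### 5.3. Spin pulses

In the spin-bath model of [7, 9], a pulse of duration $\tau_p$ defines a continuous curve $\nu:[0,\tau_p]\to\mathbb S^2$, the coupling direction seen in the rotating frame. Let $\nu_*$ equal $\nu(0)$ before a time $\tau_s\in[0,\tau_p]$ and $\nu(\tau_p)$ after it. The conditions for the linear and quadratic corrections to vanish [9, Eqs. (51)–(53)] state that

$$
\int\nu(t)\,dt,\qquad \int t\,\nu(t)\,dt,\qquad \iint_{s<t}\nu(t)\times\nu(s)\,ds\,dt\tag{5.4}
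$$

take the same values for $\nu$ and $\nu_*$. For a fixed rotation axis, they reduce to the five equations (33) and (34) of [7].

The first and third quantities determine the symmetric and antisymmetric parts of $\iint_{s<t}\nu(s)\otimes\nu(t)$. The first and second determine $\iint_{s<t}\nu(s)$ and $\iint_{s<t}\nu(t)$. Hence (5.4) determines

$$
\iint_{s<t}\big(1-\nu(s)\cdot\nu(0)\big)\big(1-\nu(t)\cdot\nu(\tau_p)\big)\,ds\,dt .
$$

This integral is zero for $\nu_*$. A nonconstant continuous curve visits a point different from both $\nu(0)$ and $\nu(\tau_p)$, so for $\nu$ the integral is positive.

> **Theorem 5.2 (Spin pulses).** For no nonconstant continuous curve $\nu:[0,\tau_p]\to\mathbb S^2$ and no $\tau_s\in[0,\tau_p]$ do the quantities (5.4) agree with those of $\nu_*$. Thus, in the model of [7, 9], the linear and quadratic corrections cannot all vanish for a bounded pulse whose angle is not a multiple of $2\pi$, whether its axis is fixed or varying.

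The case of a fixed axis and the angle $\pi/2$ is the conjecture in [7, Sec. IV.A].

### 5.4. Connections and final remarks

The functionals $T$, $R$ and $Q$ have lengths and weights $(2,3)$, $(3,2)$ and $(4,1)$. Each pair sums to five, and (4.5) removes every discrepancy with a smaller sum. This accounts for the term $5r-k$ in (1.3). The double integral in (3.3) is the case $\omega=0$ of (5.3), so the barrier for the third subsystem and the barrier for spin pulses have the same origin.

Sign-definite iterated integrals are classical obstructions to local controllability [15]. Beauchard, Busnot Laurent and Marbach [1] relate them to the order barriers of splitting methods, where a constant input is imitated by Dirac masses. The approximation studied here goes in the opposite direction. The passage from one pulse to $r$ pulses in Section 3.3 is modeled on the familiar product argument for the maximal degree of a quadrature rule.

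## 6. Conclusions

We have determined the optimal worst-case order for recovering the impulse response of each Volterra subsystem of an unknown bilinear system of sufficiently large dimension from $r$ pulse shapes. Every order is attainable when $r>k/2$. Otherwise the order is $\max(r,5r-k)$, and no processing of the outputs recorded after the pulses can improve it. Rectangular pulses with Richardson extrapolation are optimal in order for the full impulse response, whereas shaped pulses do better for the subsystems $k<4r$.

The shapes for general $r$ are obtained by an existence argument. We have not optimized their constants or the dimension $n_0(k,r)$, and we have not determined the exact decay of the error for $k<2r$.

## References

[1] K. Beauchard, A. Busnot Laurent and F. Marbach, *Control theory and splitting methods*, arXiv:2407.02127.

[2] S. Boyd, Y. S. Tang and L. O. Chua, *Measuring Volterra kernels*, IEEE Trans. Circuits Syst., 30 (1983), pp. 571–577.

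[3] P. M. S. Burt and J. H. de Morais Goulart, *On the realization of impulse invariant bilinear Volterra kernels*, arXiv:2107.06144.

[4] K.-T. Chen, *Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula*, Ann. of Math., 65 (1957), pp. 163–178.

[5] M. Cruz Varona and R. Gebhart, *Impulse response of bilinear systems based on Volterra series representation*, arXiv:1812.05360.

[6] L. Kim and M. Marvian, *Robust high-order quantum simulation using finite-width pulses*, arXiv:2603.15502.

[7] S. Pasini, T. Fischer, P. Karbach and G. S. Uhrig, *Optimization of short coherent control pulses*, Phys. Rev. A, 77 (2008), 032315; arXiv:0709.0588.

[8] S. Pasini, P. Karbach, C. Raas and G. S. Uhrig, *Optimized pulses for the perturbative decoupling of spin and decoherence bath*, arXiv:0906.2070.

[9] S. Pasini and G. S. Uhrig, *Generalization of short coherent control pulses: extension to arbitrary rotations*, arXiv:0805.4726.

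[10] L. F. Richardson, *The approximate arithmetical solution by finite differences of physical problems involving differential equations, with an application to the stresses in a masonry dam*, Philos. Trans. Roy. Soc. London Ser. A, 210 (1911), pp. 307–357.

[11] W. J. Rugh, *Nonlinear System Theory: The Volterra/Wiener Approach*, Johns Hopkins University Press, 1981.

[12] M. Schetzen, *Measurement of the kernels of a non-linear system of finite order*, Internat. J. Control, 1 (1965), pp. 251–263.

[13] E. D. Sontag, *Universal nonsingular controls*, Systems Control Lett., 19 (1992), pp. 221–224.

[14] E. D. Sontag, Y. Wang and A. Megretski, *Input classes for identification of bilinear systems*, arXiv:math/0610633.

[15] H. J. Sussmann, *Lie brackets and local controllability: a sufficient condition for scalar-input systems*, SIAM J. Control Optim., 21 (1983), pp. 686–713.

[16] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.
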